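\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{url,hyperref}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{prop}{\bf Proposition}[section]
\newtheorem{coro}{\bf Corollary}[section]

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\X}{{\mathcal X}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}

\begin{document}

\title[Dimension-free flatness and the group problems]{On a dimension-free flatness theorem and branch-and-bound proofs for the group problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Lambda\subset\Z^k$ be a $k$-dimensional lattice and let $l\in\Q^k_{>0}$. We ask how much of the lattice programming gap of the group problems
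\[
\min\{l\cdot x:\ x\in r+\Lambda,\ x\ge0\},\qquad r\in\Z^k,
\]
can be certified by branch and bound with arbitrary disjunctions. The main result is a flatness theorem in which the dimension does not appear. If a tree with $N$ leaves and height $H$ proves that a convex body contains no lattice point, then some nonzero dual lattice vector has standard deviation $O(\log^2N\,(\log\log N)^3)$, and also $O(\sqrt H\log^3H)$, on the body. The second bound is optimal up to logarithmic factors. For a random group problem of sufficiently large prime order we show that, with high probability, every tree certifying half of the gap has $\exp(\Omega(\sqrt k/\log^3k))$ leaves and height $\Omega(k\log k)$. If its height is at most $k^{3/2-\epsilon}$, it has $k^{\Omega(k)}$ leaves. The last two bounds match Lenstra's method up to the implied constants.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

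Take an integer program in standard form and an optimal basis of its linear relaxation. Dropping the sign constraints on the basic variables gives the group relaxation of Gomory \cite{Gom}. When the reduced costs are positive, it has the form
\begin{equation}\label{group}
m(\Lambda,l,r)=\min\{l\cdot x:\ x\in r+\Lambda,\ x\ge0\},
\end{equation}
with a $k$-dimensional lattice $\Lambda\subset\Z^k$, $l\in\Q^k_{>0}$ and $r\in\Z^k$. The number $\gap(\Lambda,l)=\max_r m(\Lambda,l,r)$ is the \emph{lattice programming gap} of Ho\c{s}ten and Sturmfels \cite{HS}. Aliev \cite{Al} expressed it through the covering radius of the simplex $\Delta_l=\{x\in\R^k_{\ge0}: l\cdot x\le1\}$, showed that it is NP-hard to compute, and proved for $k\ge2$ that
\begin{equation}\label{aliev}
\gap(\Lambda,l)>(k!)^{1/k}\,\tau-\sum_{i=1}^kl_i,\qquad \tau=(\det(\Lambda)\,l_1\cdots l_k)^{1/k}.
\end{equation}
By the work of Marklof and Str\"ombergsson \cite{MS}, $\tau$ is the right scale for a typical lattice. The linear relaxation of (\ref{group}) has value zero, so a solver must establish the whole gap by branching and cutting. This paper studies how large such a proof has to be.

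We use the following model. Let $\Lambda\subset\R^k$ be any $k$-dimensional lattice with dual $\Lambda^*$, let $r\in\R^k$ and let $d\ge1$. A set $Q\subset\R^k$ is \emph{$d$-free} if there are $a_1,\dots,a_d\in\Lambda^*$ such that no $x\in Q$ satisfies $a_i\cdot(x-r)\in\Z$ for all $i$. Consider a finite rooted binary tree whose nodes $v$ carry regions $P_v$. The root carries $\R^k$. The regions of the two children of $v$ are the intersections of $P_v$ with an arbitrary closed halfspace and with its complement. The tree is a \emph{refutation of rank $d$} of a compact convex set $K$, with respect to $r+\Lambda$, if $K\cap P_v$ is $d$-free for every leaf $v$. The vectors $a_i$ may depend on the leaf. The \emph{size} is the number of leaves. A refutation of $K$ proves that $K\cap(r+\Lambda)=\emptyset$, and it also refutes every compact convex subset of $K$. A refutation of $t\Delta_l$ certifies that $m(\Lambda,l,r)>t$.

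A branch-and-bound tree with general split disjunctions becomes a refutation of rank one when the open strip of each disjunction is added as a leaf. This at most doubles the size and the height. A cutting plane derived from the current region and $d$ integrality conditions costs one leaf and one level. Chv\'atal--Gomory cuts and split cuts have $d=1$. There is no restriction on the coefficients, and the model is invariant under lattice reformulations.

By the flatness theorem (see \cite{KaL}), a lattice-free $K$ meets only polynomially many lattice hyperplanes in some direction. Separating them by binary search and repeating the step in each of them, as in Lenstra's method \cite{Le}, gives a refutation of rank one with
\begin{equation}\label{lenstra}
\text{height } O(k\log(2k))\quad\text{and size } (2k)^{O(k)}.
\end{equation}
Exponential lower bounds for polytopes with exponentially many facets were proved by Dadush and Tiwari \cite{DT} and by Dey, Dubey and Molinaro \cite{DDM}. For systems of polynomial size, Gl\"aser and Pfetsch \cite{GP} used monotone interpolation to obtain the bound $2^{\Omega(n^{1/6-\epsilon})}$ for clique--colouring programs in $n$ variables, and $2^{n^{\Omega(1)}}$ for random formulas of logarithmic width. Beame et al.\ \cite{BFI} proved the bound $\Omega(n/\log^2n)$ for the height. These results concern particular families of instances. Our first theorem applies to every convex body.

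For a convex body $K\subset\R^k$ let $\sigma(K,\Lambda)$ be the least standard deviation of $a\cdot x$ over $a\in\Lambda^*\setminus\{0\}$, where $x$ is uniform in $K$. Throughout, $c$ and $C$ denote positive absolute constants.

\begin{theo}\label{flat}
Suppose that a convex body $K\subset\R^k$ has a refutation of rank $d$, size $N$ and height $H$ with respect to $r+\Lambda$. Put $L=\log_2(4N)$. Then
\begin{itemize}
\item[(i)] $\sigma(K,\Lambda)\le C\,L\sqrt{L^2+d}\;\log^3(L+d)$,
\item[(ii)] $\sigma(K,\Lambda)\le C\sqrt{H+d}\;\log^3(2H+2d)$.
\end{itemize}
\end{theo}

Lenstra's method turns flatness into a tree, and Theorem \ref{flat} goes in the opposite direction. By Chebyshev's inequality, if branch and bound refutes $K$ with $N$ leaves, then $99\%$ of the volume of $K$ lies in a slab of lattice width $(\log N)^{2+o(1)}$, in any dimension. One cannot ask for all of $K$. Indeed, the simplex $\{x: x_i\ge 1/(2k),\ \sum_i x_i\le k-1/2\}$ has lattice width $k-1$ with respect to $\Z^k$, and the cuts $x_i\ge1$ refute it with $k+1$ leaves.

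Applying the theorem to the box $\prod_i[0,t/(kl_i)]\subset t\Delta_l$ bounds the part of the gap that a given tree can certify.

\begin{coro}
If a refutation of rank one, size $N$ and height $H$ certifies that $m(\Lambda,l,r)>t>0$, then, with $L=\log_2(4N)$,
\[
t\cdot\min_{a\in\Lambda^*\setminus\{0\}}\Big(\sum_{i=1}^k\frac{a_i^2}{l_i^2}\Big)^{1/2}
\le Ck\,\min\big\{L^2\log^3(L+1),\ \sqrt{H+1}\,\log^3(2H+2)\big\}.
\]
\end{coro}

We next turn to typical group problems. For a prime $p$ and $g\in\Z^k$ put $\Lambda_g=\{x\in\Z^k: g\cdot x\equiv0 \pmod p\}$. These are the lattices of the single-row relaxations with denominator $p$.

\begin{theo}\label{typical}
Let $0<\epsilon<\beta\le1/2$ and $k\ge k_0(\epsilon)$. Let $l\in\Q^k_{>0}$, put $\theta=\max_il_i/\min_il_i$, let $p\ge(k\theta)^{k^2}$ be a prime and put $\tau=(p\,l_1\cdots l_k)^{1/k}$. Choose $g$ uniformly in $\{1,\dots,p\}^k$. With probability at least $1-2^{-k}$, the following holds for all $r\in\Z^k$, all $t\ge k^{1/2+\beta}\tau/50$ and all refutations of $t\Delta_l$ with respect to $r+\Lambda_g$ of rank at most $k/(3\log k)$.
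\begin{itemize}
\item[(i)] The size is at least $\exp(ck^{\beta}/\log^3k)$.
\item[(ii)] If the height is at most $k^{1+\beta-\epsilon}$, the size is at least $k^{\epsilon^2k/100}$.
\end{itemize}
In the other direction, let $g\not\equiv0\pmod p$ be arbitrary.
\begin{itemize}
\item[(iii)] For at least half of the classes $r\in\Z^k/\Lambda_g$, the simplex $k^{1/2-\epsilon}\tau\Delta_l$ has a refutation of rank one and height at most $k^{1-\epsilon}$.
\end{itemize}
\end{theo}

For $l=(1,\dots,1)$ and the least admissible $p$, these instances have $k+1$ inequalities and input size polynomial in $k$. In the setting of the theorem $\sum_il_i\le\tau$, so (\ref{aliev}) gives $\gap(\Lambda_g,l)>k\tau/3$ for $g\not\equiv0$. Moreover, $(k\tau/3)\Delta_l$ contains at most $p(k/3+1)^k/k!$ integer points, so $m(\Lambda_g,l,r)>k\tau/3$ for all but an exponentially small fraction of the classes $r$. Thus the case $\beta=1/2$ applies to every proof of half of the gap, and to every proof of optimality for almost all right-hand sides.

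Part (ii) shows that all these proofs have height $\Omega(k\log k)$. Up to the constants, this and the size in (ii) agree with (\ref{lenstra}). Part (iii) shows that the exponent $1/2$ in the range of $t$ cannot be lowered. The proof for $\beta=1/2$ also exhibits lattice-free boxes with $\sigma\ge c\sqrt k$. By (\ref{lenstra}), Theorem \ref{flat}(ii) is therefore optimal for $d=1$ up to a power of $\log H$.

Superexponential lower bounds for lattice enumeration in Euclidean balls are due to Hanrot and Stehl\'e \cite{HSt}, for Kannan's algorithm, and to Laarhoven \cite{La}, for unpruned enumeration in any basis of a Haar-random lattice. There all nodes of a level branch on the same direction. In Theorem \ref{typical} each node may use its own halfspace, and each leaf may solve a mixed-integer program with $k/(3\log k)$ integer variables at no cost.

The theorem also applies to equality knapsacks whose right-hand side is the Frobenius number $\mathrm F(a)$, the largest integer that is not a nonnegative integer combination of the entries of $a$. Aardal and Lenstra \cite{AL} showed that a lattice reformulation is very effective on structured instances of this type. Typical instances remain hard under every such reformulation.

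\begin{coro}\label{knapsack}
Let $0<\epsilon<1/2$, $k\ge k_0(\epsilon)$, and let $p\ge k^{k^2}$ be a prime. Let $a=(a_1,\dots,a_k,p)$, with $a_1,\dots,a_k$ independent and uniform in $\{1,\dots,p\}$. With probability at least $1-2^{2-k}$, every refutation of rank one of $\{x\in\R^{k+1}_{\ge0}: a\cdot x=\mathrm F(a)\}$ with respect to $\Z^{k+1}$ has size at least $\exp(c\sqrt k/\log^3k)$. If its height is at most $k^{3/2-\epsilon}$, it has size at least $k^{\epsilon^2k/100}$.
\end{coro}

We do not know whether the height restriction in Theorem \ref{typical}(ii) can be removed. Nor do we know the best exponent of $L$ in Theorem \ref{flat}(i), which for $d=1$ lies between $1/2$ and $2$. The results do not cover cuts that use the integrality of all variables at once, and they say nothing about $0/1$ programs, which are flat from the start.

The proofs keep a piece of $K$ that lies in a lattice flat and has no concentrated marginal of low rank. When such a marginal appears, we pass to a lattice section, found with the subspace flatness theorem of Reis and Rothvoss \cite{RR}. The choice of the section is modelled on the canonical filtration of a lattice \cite{Gra} and on density restoration in communication complexity \cite{GLMWZ}. Cutting a tree at a node that carries a constant share of the leaves is a standard device, see e.g.\ \cite{IPU}.

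\section{Spread bodies and covering radii}

In Sections 2--5 we change coordinates so that $r+\Lambda=\Z^k$. A \emph{body} is a nonempty compact convex set $A$ whose affine hull is a translate of a rational subspace $E$. It \emph{lies in a lattice flat} if $\aff A$ contains an integer point. We write $\vol A$ for its volume in $\aff A$, normalised so that $E\cap\Z^k$ has covolume one. A \emph{projection of rank $j$} for $A$ is a map $\pi:\R^k\to\R^j$, given by an integer matrix, with $\pi(E\cap\Z^k)=\Z^j$. If $A$ lies in a lattice flat and $y\in\Z^j$, then $\aff A\cap\pi^{-1}(y)$ contains an integer point. Put
\[
f_{A,\pi}(y)=\vol\big(A\cap\pi^{-1}(y)\big),\qquad M_\pi(A)=\max_{y\in\R^j}f_{A,\pi}(y),
\]
where sections are measured in dimension $\dim A-j$. The function $f_{A,\pi}$ has integral $\vol A$ and is log-concave by the Brunn--Minkowski inequality. For $j=0$ we have $M_\pi(A)=\vol A$.

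Fix an integer $D$ with $1\le D\le k$. A body $A$ with $\codim A\le D$ is \emph{$w$-spread} if
\begin{equation}\label{spread}
M_\pi(A)\le w^{-j}\vol A\quad\text{for all projections of rank } j\le D-\codim A.
\end{equation}
We call the projections in (\ref{spread}) \emph{admissible}. If $A$ is $w$-spread, then every translate of $sA$ is $sw$-spread. Every body $A'\subset A$ with the same affine hull and $\vol A'\ge\alpha\vol A$ is $\alpha w$-spread.

For a convex body $S\subset\R^j$ let $\rho(S)$ be its covering radius with respect to $\Z^j$. Thus every translate of $\lambda S$ contains an integer point when $\lambda\ge\rho(S)$. Reis and Rothvoss \cite[Theorem 3]{RR} proved that, for $j\le D$,
\begin{equation}\label{RR}
\rho(S)\le R\,\max_{\varphi}\big(\vol\varphi(S)\big)^{-1/i},\qquad R=C_0\log^3(2D).
\end{equation}
Here $\varphi$ runs over the surjective homomorphisms $\Z^j\to\Z^i$, $1\le i\le j$, and $C_0$ is an absolute constant. We keep the notation $R$ for the rest of the paper.

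\begin{lemma}\label{level}
Let $A$ be $w$-spread and let $\pi$ be admissible of rank $j\ge1$. Then the set $S=\{y: f_{A,\pi}(y)\ge16^{-j}M_\pi(A)\}$ satisfies $\rho(S)\le2R/w$. In particular, $\rho(\pi(A))\le2R/w$.
\end{lemma}

\begin{proof}
Write $f=f_{A,\pi}$ and $M=M_\pi(A)=f(y_0)$. Integrating the inequality $f((y+y_0)/2)\ge\sqrt{Mf(y)}$ gives $\int\sqrt{Mf}\le2^j\vol A$. Outside $S$ we have $f\le4^{-j}\sqrt{Mf}$. Hence $\int_Sf\ge\frac12\vol A$.

Let $\varphi:\Z^j\to\Z^i$ be surjective. Then $\varphi\pi$ is admissible, and so
\[
\tfrac12\vol A\le M_{\varphi\pi}(A)\,\vol\varphi(S)\le w^{-i}\vol A\,\vol\varphi(S).
\]
Thus $\vol\varphi(S)\ge(w/2)^i$, and (\ref{RR}) applies.
\end{proof}

\begin{lemma}\label{notfree}
If $A$ is $2R$-spread, lies in a lattice flat and has $\codim A\le D-d$, then $A$ is not $d$-free.
\end{lemma}

\begin{proof}
Given $a_1,\dots,a_d\in\Z^k$, choose a projection $\pi$ whose kernel in $E$ is $E\cap a_1^\perp\cap\dots\cap a_d^\perp$. Its rank is at most $d$. By Lemma \ref{level} there is $x\in A$ with $\pi(x)$ integral (for rank zero take any $x$). The flat $\aff A\cap\pi^{-1}(\pi(x))$ contains an integer point, and each $a_i$ is constant on it. Hence $a_i\cdot x\in\Z$ for all $i$.
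\end{proof}

\section{Spread bodies and lattice sections}

If the section need not lie in a lattice flat, every body has a large spread section.

\begin{lemma}\label{real}
Let $w>0$ and let $A$ be a body with $\codim A\le D$. There is an admissible projection $\pi$, of some rank $j$, such that a section $B=A\cap\pi^{-1}(y_0)$ of volume $M_\pi(A)$ is $w$-spread and $\vol B\ge w^{-j}\vol A$. If $A$ is not $w$-spread, then $j\ge1$.
\end{lemma}

\begin{proof}
The number $M_\pi(A)$ depends only on the lattice $E\cap\ker\pi\cap\Z^k$, and it tends to zero as the determinant of this lattice grows. So some admissible $\pi$ maximises $w^jM_\pi(A)$. Comparison with rank zero gives the volume bound and the last claim. If $\varphi$ is admissible of rank $i$ for $B$, then $(\pi,\varphi)$ is admissible of rank $j+i$ for $A$. Therefore $M_\varphi(B)\le M_{(\pi,\varphi)}(A)\le w^{-i}\vol B$.
\end{proof}

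We want to move this section to a lattice flat at a cost that depends on its codimension and not on $k$. For the rest of this section let $D<k$.

\begin{lemma}\label{compare}
Let $B_0,B_1$ be sections of $A$ by fibres of an admissible projection $\pi$, with $\vol B_0=M_\pi(A)$ and $\vol B_1\ge2^{-\kappa}\vol B_0$. For every projection $\varphi$ of rank $i$ that is admissible for $B_0$,
\[
2^{-2\kappa}\,4^{-i}M_\varphi(B_0)\le M_\varphi(B_1)\le4^iM_\varphi(B_0).
\]
\end{lemma}

\begin{proof}
The body $B=(B_0+B_1)/2$ is contained in a parallel section of $A$, so $\vol B\le\vol B_0$. Write $M_0,M_1$ for the two maxima and let $f_{B_1,\varphi}(z_1)=M_1$. By the Brunn--Minkowski inequality,
\[
f_{B,\varphi}\Big(\frac{z+z_1}2\Big)\ge\sqrt{M_1f_{B_0,\varphi}(z)}\ge\sqrt{M_1/M_0}\;f_{B_0,\varphi}(z).
\]
Integration gives $2^i\vol B\ge\sqrt{M_1/M_0}\,\vol B_0$, which is the upper bound. Exchanging the two sections gives $2^i\vol B\ge\sqrt{M_0/M_1}\,\vol B_1$, which is the lower bound.
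\end{proof}

\begin{lemma}\label{restore}
Let $w\ge16R$, and let $A$ be an $8R$-spread body that lies in a lattice flat. Then $A$ contains a $w$-spread body $A^*$ that lies in a lattice flat and satisfies
\[
\vol A^*\ge(8w)^{-J}\vol A,\qquad J=\codim A^*-\codim A.
\]
\end{lemma}

\begin{proof}
Say that a body $A$ has \emph{defect at most $\kappa$} if, for every admissible $\pi$ of rank $j\ge1$, the set $\{f_{A,\pi}\ge2^{-\kappa-6j}M_\pi(A)\}$ has covering radius at most $1/4$. By Lemma \ref{level}, the given body has defect at most $0$.

Suppose that $A$ lies in a lattice flat, has defect at most $\kappa$ and is not $w$-spread. Take $\pi$, $j\ge1$, $y_0$ and the section $B_0$ from Lemma \ref{real}, and put $\kappa'=\kappa/2+3j$. By the definition of the defect, there is a section $B_1=A\cap\pi^{-1}(y_1)$ with $\vol B_1\ge2^{-2\kappa'}\vol B_0$ such that $y=\frac34y_0+\frac14y_1$ is integral. The body $A'=A\cap\pi^{-1}(y)$ lies in a lattice flat and contains $\frac34B_0+\frac14B_1$. Hence
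\begin{equation}\label{step}
\vol A'\ge2^{-\kappa'/2}\vol B_0\ge2^{-\kappa'/2}w^{-j}\vol A.
\end{equation}

We claim that $A'$ has defect at most $\kappa'$. Let $\varphi$ be admissible for $A'$ of rank $i\ge1$. Put $M_0=M_\varphi(B_0)$ and $S_0=\{f_{B_0,\varphi}\ge16^{-i}M_0\}$, and let $z_1$ maximise $f_{B_1,\varphi}$. Lemma \ref{compare} gives $M_\varphi(B_1)\ge2^{-4\kappa'}4^{-i}M_0$ and $M_\varphi(A')\le4^iM_0$. So for $z\in S_0$
\[
f_{A',\varphi}\big(\tfrac34z+\tfrac14z_1\big)
\ge\big(16^{-i}M_0\big)^{3/4}\big(2^{-4\kappa'}4^{-i}M_0\big)^{1/4}
\ge2^{-\kappa'-6i}M_\varphi(A').
\]
Since $B_0$ is $w$-spread, Lemma \ref{level} gives $\rho(\frac34S_0)\le8R/(3w)<1/4$. This proves the claim.

Each step increases the codimension, which never exceeds $D$. So repeating the step ends with a $w$-spread body $A^*$. If the steps have ranks $j_1,j_2,\dots$, then the bounds for the defects satisfy $\kappa_0=0$ and $\kappa_n=\kappa_{n-1}/2+3j_n$. Hence $\sum_n\kappa_n\le6J$, and multiplying the inequalities (\ref{step}) completes the proof.
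\end{proof}

\section{Refutations of spread bodies}

In this section $D<k$, and $K\subset\R^k$ is a $k$-dimensional $W$-spread body with a refutation of rank $d$, size $N$ and height $H$. By (\ref{spread}), every body $A\subset K$ of codimension $J\le D$ satisfies
\begin{equation}\label{upper}
\vol A\le W^{-J}\vol K.
\end{equation}

\begin{prop}\label{short}
If $d\le D/2$ and $32R\le w\le W/8$, then
\[
\Big(\frac W{8w}\Big)^{D/2}\le N\exp\Big(\frac{64RH}w\Big).
\]
\end{prop}

\begin{proof}
Put $\eta=16R/w\le1/2$, and let $N_v$ be the number of leaves in the subtree rooted at $v$. We walk down from the root. At a node $v$ of depth $h$ we hold a $w$-spread body $A\subset K\cap P_v$ that lies in a lattice flat and satisfies
\begin{equation}\label{invariant}
\vol A\ge\frac{N_v}N\,(1-\eta)^{2h}\,(8w)^{-\codim A}\vol K.
\end{equation}
At the root we take $A=K$.

Let the children $v_1,v_2$ of $v$ receive the fractions $\alpha_1,\alpha_2$ of the volume of $A$. If both fractions are at least $\eta$, choose $i$ with $\alpha_i\ge N_{v_i}/N_v$. Otherwise choose $i$ with $\alpha_i>1-\eta$. In both cases $\alpha_i\ge\eta$ and $\alpha_i\ge(1-\eta)N_{v_i}/N_v$. The convex set $A\cap P_{v_i}$ need not be closed, but it contains a body with the same affine hull as $A$ and volume at least $(1-\eta)\alpha_i\vol A$. As $(1-\eta)\alpha_i\ge\eta/2$, this body is $8R$-spread. Lemma \ref{restore} now gives (\ref{invariant}) at $v_i$.

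At a leaf the body $A$ is $d$-free, so $\codim A>D/2$ by Lemma \ref{notfree}. It remains to compare (\ref{invariant}) with (\ref{upper}) and to use $(1-\eta)^2\ge e^{-4\eta}$.
\end{proof}

A long path may remove much volume in many thin slices, and then this walk loses too much. To obtain a bound in terms of the size alone we treat a whole path in one step. For a set $Q$ let $n(Q)$ be the number of leaves whose regions meet $Q$.

\begin{lemma}\label{split}
Let $0<\lambda<1/2$ and let $A$ be a body with $n(A)\ge2$. There are bodies $X,Z\subset A$ with the same affine hull as $A$, and a point $q\in A$, such that $\vol X\ge\vol A/(4N)$, $\vol Z\ge\vol A/4$ and
\[
n(Q)\le\tfrac23\,n(A)\quad\text{for}\quad Q=(1-2\lambda)X+\lambda Z+\lambda q .
\]
\end{lemma}

\begin{proof}
Count only the leaves that meet $A$. Descending always to the child with the larger count, we find a node $v$ whose subtree has between $n(A)/3$ and $2n(A)/3$ of them. It suffices to arrange that $Q\subset P_v$ or $Q\cap P_v=\emptyset$.

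Let $u$ be the centroid of $A$ and put $T(x)=(1-\lambda)x+\lambda u$. Suppose first that $T(x)\in P_v$ for at least half of $A$, by volume. Choose a body $X$ of such points with $\vol X\ge\vol A/4$, and put $Z=X$ and $q=u$. Then $Q=T(X)\subset P_v$.

Otherwise, recall that the complement of $P_v$ is a union of fewer than $N$ halfspaces. One of them, say $G$, contains $T(x)$ for more than the fraction $1/(2N)$ of $A$. Choose a body $X$ of such points with $\vol X\ge\vol A/(4N)$, and any $q\in X$. Let $\xi$ be the inner normal of $G$ and put $Z=\{x\in A:\xi\cdot x\ge\xi\cdot u\}$. By Gr\"unbaum's inequality \cite{Gru}, $\vol Z\ge\vol A/e$. Since $T(X)\subset G$, we have $Q\subset(1-\lambda)X+\lambda Z\subset G$.
\end{proof}

The body $X$ may be very thin. It supplies the volume, while $Z$ supplies the room needed to reach a lattice flat.

\begin{prop}\label{small}
Put $L=\log_2(4N)$. If $d+2L^2\le D$, then $W<256RL$.
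\end{prop}

\begin{proof}
Suppose that $W\ge256RL$, and put $w=W/2$ and $\lambda=1/(8L)$. We construct $w$-spread bodies $B_i\subset K$ with
\begin{equation}\label{rounds}
\vol B_i\ge(4N)^{-i}\,w^{-\codim B_i}\vol K,
\end{equation}
and bodies $A_i=s_iB_i+z_i\subset K$, where $s_i=(1-2\lambda)^i$, that lie in lattice flats and satisfy $n(A_i)\le(2/3)^iN$. The last condition forces $i\le2L$, and hence $s_i\ge1/2$. We start with $A_0=B_0=K$.

Suppose that $n(A_i)\ge2$, and take $X,Z,q,Q$ from Lemma \ref{split}. Then $X=s_iX'+z_i$ for a body $X'\subset B_i$. Lemma \ref{real}, applied to $X'$, gives an admissible projection $\pi$ and a $w$-spread section $B_{i+1}$ that satisfies (\ref{rounds}). For each $\zeta\in Z$ the body
\[
(1-2\lambda)(s_iB_{i+1}+z_i)+\lambda\zeta+\lambda q
\]
is contained in $Q\subset A_i$, and $\pi$ is constant on it. If $\pi$ has rank zero, take any $\zeta$. Otherwise note that $Z$ is $(w/8)$-spread, so that $\rho(\pi(Z))\le16R/w\le\lambda$ by Lemma \ref{level}. We may therefore choose $\zeta$ so that the constant value of $\pi$ is integral. This defines $A_{i+1}$.

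The process stops at some $i\le2L$ with $n(A_i)=1$. Then $A_i$ is contained in the region of a leaf, so it is $d$-free. It is also $(w/2)$-spread, and Lemma \ref{notfree} shows that $J=\codim A_i>D-d\ge2L^2$. But (\ref{upper}) and (\ref{rounds}) give $2^J\le(4N)^i$, so $J\le2L^2$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{flat}}

For part (i) put $D=\min\{k,\,d+\lceil2L^2\rceil\}$ and $W=256RL$. For part (ii) put $D=\min\{k,\,2(H+d)\}$ and $W=2^{12}R$. We claim that $K$ is not $W$-spread.

Suppose that it is. If $D=k$, then Lemma \ref{level}, applied to the identity map, shows that $K$ contains an integer point, which is impossible. If $D<k$, the choice for part (i) contradicts Proposition \ref{small}. For part (ii), Proposition \ref{short} with $w=32R$, together with $N\le2^H$, gives the false inequality $16^{H+d}\le(2e^2)^H$.

So there is a projection $\pi$ of rank $1\le j\le D$ such that, for $x$ uniform in $K$, the density $f$ of $\pi(x)$ satisfies $\max f>W^{-j}$. Let $\Sigma$ be the covariance matrix of $\pi(x)$. The slicing theorem of Klartag and Lehec \cite{KlL} states that every log-concave probability density on $\R^j$ satisfies $(\max f)^{1/j}(\det\Sigma)^{1/(2j)}\le C$. By Minkowski's first theorem there is $z\in\Z^j\setminus\{0\}$ with
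\[
z^t\Sigma z\le j\,(\det\Sigma)^{1/j}\le C^2DW^2 .
\]
The left-hand side is the variance of $a\cdot x$ for the nonzero integer vector $a=\pi^tz$. Thus $\sigma(K,\Z^k)\le CW\sqrt D$, which gives both parts.

\section{Proof of Theorem \ref{typical}}

Put $s_i=l_i/\tau$. Then $s_1\cdots s_k=1/p$ and $p^{-1/k}/\theta\le s_i\le\theta p^{-1/k}$. The map $\diag(s_1,\dots,s_k)$ takes $t\Delta_l$ to $(t/\tau)\Delta$, where $\Delta$ is the standard simplex. It takes $\Lambda_g$ to a lattice $\Gamma$, of determinant one when $g\not\equiv0\pmod p$.

We need to know that $\Gamma^*$ has no dense sublattices. For Haar-random lattices such bounds follow from mean value formulas, see \cite{Th}. We count directly in order to keep $\log p$ polynomial.

\begin{lemma}\label{rankin}
For large $k$, with probability at least $1-2^{-k}$, the following holds for all integers $1\le D\le k/12$. Every sublattice of $\Gamma^*$ of rank $j\le D$ has determinant at least $\delta^j$, where $\delta=k^{1/2-4D/k}/100$.
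\end{lemma}

\begin{proof}
We use the transference bounds of Banaszczyk \cite{Ba}: in a lattice of rank $j$, the last successive minimum and the Euclidean covering radius are at most $j/\lambda_1^*$, where $\lambda_1^*$ is the first minimum of the dual lattice.

Fix $D$, and note that $1\le\delta\le\sqrt k$. Suppose that the claim fails, and let $\Gamma'$ be a counterexample of least rank $j$. For each primitive vector $u$ of the dual of $\Gamma'$ we have $|u|\det\Gamma'=\det(\Gamma'\cap u^\perp)\ge\delta^{j-1}$, so $|u|>1/\delta$. Hence $\Gamma'$ has $j$ independent vectors of length at most $j\delta$, and therefore a basis of vectors of length at most $j^{3/2}\delta\le k^2$.

For a real $j\times k$ matrix $X$ put $V(X)=\det(XX^t)^{1/2}$. Let $\X$ be the set of matrices with rows of length at most $k^2$ and $0<V(X)\le\delta^j$. We must bound the probability that some $X\in\X$ has all its rows in $\Gamma^*$. Let $\X^+$ be the set of matrices with rows of length at most $2k^2$ and $V(X)\le(2\delta)^j$. Moving each row of $X\in\X$ by at most $k^{-2k}$ changes $V(X)$ by at most $jk^{-2k}(2k^2)^{j-1}\le1$, and so gives a matrix in $\X^+$.

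\smallskip\noindent\emph{The volume of $\X^+$.}
Let $z_i\in\R^{k-i+1}$ be the component of the $i$th row orthogonal to the previous rows. On $\X^+$ we have $1\le(2\delta)^{j(k-j)}\prod_i|z_i|^{-(k-j)}$. The unit ball of $\R^{k-i+1}$ has volume at most $(5/\sqrt k)^{k-j}$, so
\[
\int_{|z_i|\le2k^2}|z_i|^{-(k-j)}\,dz_i\le k\,(5/\sqrt k)^{k-j}(2k^2)^{j-i+1}.
\]
The other component of the $i$th row ranges over a set of volume at most $(4k^2)^{i-1}$. Using $4k^2\le k^3$ and $k-j\ge11k/12$, we get
\begin{equation}\label{volX}
\vol\X^+\le\Big(k\,(4k^2)^j\,(10\delta/\sqrt k)^{k-j}\Big)^j\le\big(k\,10^{-11k/12}\big)^j\le8^{-k}.
\end{equation}

\smallskip\noindent\emph{Reduction to counting.}
If the rows of $X\in\X$ are in $\Gamma^*$, then the rows of $Y=X\diag(s_1,\dots,s_k)$ are in $\Lambda_g^*=\Z^k+\Z g/p$. So $Y\equiv hg^t/p\pmod1$ for some $h\in\{0,\dots,p-1\}^j$. The entries of $Y$ are less than one in absolute value, so $h\ne0$. The columns of $Y$ lie in the lattice $\Omega_h=\Z^j+\Z h/p$ of determinant $1/p$, and the pair $(h,X)$ determines $g$. Let $n_h$ be the number of $X\in\X$ whose $i$th column is in $s_i^{-1}\Omega_h$ for every $i$. The probability in question is at most $p^{-k}\sum_{h\ne0}n_h$.

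Put $T=k^{3k}\theta p^{1/k}<p$. Call $h$ \emph{good} if $\Omega_h^*=\{u\in\Z^j:u\cdot h\equiv0\pmod p\}$ has no nonzero vector shorter than $T$, and \emph{bad} otherwise.

\smallskip\noindent\emph{Good $h$.}
Each lattice $s_i^{-1}\Omega_h$ has covering radius at most $jk^{-3k}$. The product of these $k$ lattices has determinant $p^{j-k}$, and its Voronoi cells centred in $\X$ lie in $\X^+$. Hence $n_h\le p^{k-j}\vol\X^+$. By (\ref{volX}), all good $h$ together contribute at most $8^{-k}$.

\smallskip\noindent\emph{Bad $h$.}
There are at most $(3T)^jp^{j-1}$ of these. The columns of $Y$ have length at most $U=k^3\theta p^{-1/k}$ and span $\R^j$. So if $n_h>0$, then $\Omega_h$ has covering radius at most $jU$, and it has at most $p\,(2(j+1)U)^j\le p\,(kU)^j$ points of length at most $U$. Thus $n_h\le p^{k-j}(k^4\theta)^{jk}$, and the bad $h$ contribute at most
\[
p^{-1}(3T)^j(k^4\theta)^{jk}\le p^{-1+j/k}(k\theta)^{8jk}\le(k\theta)^{-k^2/4}.
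\]
Summing over the at most $k^2$ pairs $(j,D)$ proves the lemma.
\end{proof}

Assume that the conclusion of Lemma \ref{rankin} holds. The simplex $(t/\tau)\Delta$ contains the cube $K=[0,b]^k$ with $b=k^{\beta-1/2}/50$, and every refutation of the simplex refutes $K$. By Ball's theorem \cite{Ball}, the sections of $K$ of codimension $j$ have Euclidean volume at most $2^{j/2}b^{k-j}$. The rows of a projection $\pi$ of rank $j\le D$ generate a sublattice of $\Gamma^*$, of determinant at least $\delta^j$. So the density of $\pi(x)$, for $x$ uniform in $K$, is at most $(\sqrt2/(b\delta))^j$. Therefore, for every $D\le k/12$, the cube is $W$-spread with respect to $\Gamma$, where
\begin{equation}\label{cube}
W=k^{\beta-4D/k}/7500 .
\end{equation}
The case $D=1$ of the lemma also gives $\sigma(K,\Gamma)\ge ck^\beta$, as mentioned in Section 1.

Part (i). Take $D=\lfloor k/\log k\rfloor$, so that $d\le D/2$ and $W\ge ck^\beta$. By Proposition \ref{small}, either $2L^2>D/2$ or $L>W/(256R)$. In both cases $\log N\ge ck^\beta/\log^3k$.

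Part (ii). Take $D=\lfloor\epsilon k/16\rfloor$ and $w=k^{\beta-3\epsilon/4}$. For large $k$ we have $d\le D/2$ and $w\ge32R$, and (\ref{cube}) gives $W/(8w)\ge ck^{\epsilon/2}$. If $H\le k^{1+\beta-\epsilon}$, then $RH/w\le Rk^{1-\epsilon/4}=o(k)$. Proposition \ref{short} yields $N\ge k^{(\epsilon^2/64-o(1))k}$.

Part (iii). Put $u=2k^{1/2-\epsilon}$, and let $j\le k$ be chosen below. By Minkowski's second theorem there are independent $a_1,\dots,a_j\in\Gamma^*$ with $\prod_i\|a_i\|_\infty\le1$. Put $\pi(x)=(a_i\cdot x)_{i\le j}$. After dividing the $i$th coordinate by $\|a_i\|_\infty$, the polytope $\pi(u\Delta)$ lies in the ball of radius $u\sqrt j$. By the theorem of Carl and Pajor \cite{CP}, the convex hull of $k+1$ points of the unit ball of $\R^j$ has volume at most $(C\sqrt{\log k}/j)^j$. Hence
\[
\vol\pi(u\Delta)\le\Big(Cu\sqrt{(\log k)/j}\Big)^j\le\frac12\qquad\text{for } j=\lceil4C^2u^2\log k\rceil .
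\]
The map $\pi$ sends the uniform measure on $\R^k/\Gamma$ to the uniform measure on $\R^j/\Z^j$. So the set of $y\in\R^k/\Gamma$ for which $\pi(u\Delta)$ meets $\pi(y)+\Z^j$ has measure at most $1/2$.

Let $r'=\diag(s_1,\dots,s_k)\,r$. If $\pi((u/2)\Delta)$ meets $\pi(r')+\Z^j$, then the whole box $r'+\prod_i[0,s_i)$ belongs to this set, because $\sum_is_i\le u/2$. These boxes tile the torus. So, for at least half of the classes $r$, the polytope $\pi((u/2)\Delta)$ misses $\pi(r')+\Z^j$. We apply (\ref{lenstra}) in $\R^j$ and pull the tree back by $\pi$. Its height is $O(j\log j)\le k^{1-\epsilon}$.

\section{Proof of Corollary \ref{knapsack}}

Put $g=(a_1,\dots,a_k)$. The mean of $(a_i/p)^{-1/2}$ is at most $2$. By Markov's inequality, $a_1\cdots a_k\ge(p/16)^k$ with probability at least $1-2^{-k}$. Assume this and $g\not\equiv0\pmod p$. By \cite[Section 4]{Al} we have $\mathrm F(a)=\gap(\Lambda_g,g)-p$, so (\ref{aliev}) gives
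\[
\frac{\mathrm F(a)}p\ge\frac{k\,p^{1/k}}{16e}-k-1\ge\frac{k\,p^{1/k}}{50}.
\]
Deleting the last coordinate identifies the hyperplane $a\cdot x=\mathrm F(a)$ with $\R^k$, and its integer points with a class $r+\Lambda_g$. The knapsack polytope becomes $\mathrm F(a)\Delta_g$, which contains $(\mathrm F(a)/p)\Delta$. Restricting a refutation to this hyperplane, and deleting the nodes that become trivial, does not increase its rank, size or height. The corollary follows from Theorem \ref{typical} with $l=(1,\dots,1)$ and $\beta=1/2$.

\begin{thebibliography}{99}

\bibitem{AL} K. Aardal and A. K. Lenstra, \emph{Hard equality constrained integer knapsacks}, Math. Oper. Res. 29 (2004), 724--738.

\bibitem{Al} I. Aliev, \emph{On the lattice programming gap of the group problems}, arXiv:1404.6967.

\bibitem{Ball} K. Ball, \emph{Volumes of sections of cubes and related problems}, Lecture Notes in Math. 1376, Springer, 1989, 251--260.

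\bibitem{Ba} W. Banaszczyk, \emph{New bounds in some transference theorems in the geometry of numbers}, Math. Ann. 296 (1993), 625--635.

\bibitem{BFI} P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi and R. Robere, \emph{Stabbing planes}, arXiv:1710.03219.

\bibitem{CP} B. Carl and A. Pajor, \emph{Gelfand numbers of operators with values in a Hilbert space}, Invent. Math. 94 (1988), 479--504.

\bibitem{DT} D. Dadush and S. Tiwari, \emph{On the complexity of branching proofs}, arXiv:2006.04124.

\bibitem{DDM} S. S. Dey, Y. Dubey and M. Molinaro, \emph{Lower bounds on the size of general branch-and-bound trees}, arXiv:2103.09807.

\bibitem{GP} M. Gl\"aser and M. E. Pfetsch, \emph{Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation}, arXiv:2308.04320.

\bibitem{Gom} R. E. Gomory, \emph{On the relation between integer and noninteger solutions to linear programs}, Proc. Nat. Acad. Sci. USA 53 (1965), 260--265.

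\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman, \emph{Rectangles are nonnegative juntas}, SIAM J. Comput. 45 (2016), 1835--1869.

\bibitem{Gra} D. R. Grayson, \emph{Reduction theory using semistability}, Comment. Math. Helv. 59 (1984), 600--634.

\bibitem{Gru} B. Gr\"unbaum, \emph{Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific J. Math. 10 (1960), 1257--1261.

\bibitem{HSt} G. Hanrot and D. Stehl\'e, \emph{Worst-case Hermite--Korkine--Zolotarev reduced lattice bases}, arXiv:0801.3331.

\bibitem{HS} S. Ho\c{s}ten and B. Sturmfels, \emph{Computing the integer programming gap}, Combinatorica 27 (2007), 367--382.

\bibitem{IPU} R. Impagliazzo, T. Pitassi and A. Urquhart, \emph{Upper and lower bounds for tree-like cutting planes proofs}, Proc. LICS 1994, 220--228.

\bibitem{KaL} R. Kannan and L. Lov\'asz, \emph{Covering minima and lattice-point-free convex bodies}, Ann. of Math. 128 (1988), 577--602.

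\bibitem{KlL} B. Klartag and J. Lehec, \emph{Affirmative resolution of Bourgain's slicing problem using Guan's bound}, Geom. Funct. Anal. 35 (2025).

\bibitem{La} T. Laarhoven, \emph{Asymptotics of random-lattice enumeration: beyond HKZ via dense sublattices}, arXiv:2610.15265.

\bibitem{Le} H. W. Lenstra, Jr., \emph{Integer programming with a fixed number of variables}, Math. Oper. Res. 8 (1983), 538--548.

\bibitem{MS} J. Marklof and A. Str\"ombergsson, \emph{Diameters of random circulant graphs}, Combinatorica 33 (2013), 429--466.

\bibitem{RR} V. Reis and T. Rothvoss, \emph{The subspace flatness conjecture and faster integer programming}, arXiv:2303.14605.

\bibitem{Th} J. L. Thunder, \emph{Higher-dimensional analogs of Hermite's constant}, Michigan Math. J. 45 (1998), 301--314.

\end{thebibliography}

\end{document}
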